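\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bX}{\mathbf X}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Id}{\mathrm{Id}}

\title{With Three or More Categorical Predictors, Uniform Binning Is Asymptotically Minimax in Polynomial Time Unless $\mathrm{NP}=\mathrm{RP}$}
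\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the levels of categorical predictors can be fused in polynomial time, on worst-case designs, without losing prediction accuracy. The exact fusion estimator of Behdin, Benbaki, Radchenko and Mazumder attains a fast error rate with a constant multiple of the true number of clusters. We show that efficient estimators face a very different trade-off. Suppose that there are $q\ge3$ predictors and that some model with coefficients in $\{0,1\}$ has arbitrarily small error. Unless $\mathrm{NP}=\mathrm{RP}$, the best error that a polynomial-time estimator can guarantee with $K$ clusters and ample data is $(1+o(1))q^3/(12K^2)$ as $K\to\infty$. Binning a box-constrained least squares fit attains this value. Under a standard worst-case lattice assumption, the rate $K^{-2}$ persists, up to a factor $p^{\varepsilon}$, until $K$ nearly equals the total number of levels $p$. In particular, with three predictors and $O(p^\varepsilon)$ true clusters, an efficient estimator may need $(1-\varepsilon)p$ clusters to reach the fast rate. With two predictors, these model classes have no such gap.
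\end{abstract}

\section{Introduction}

A regression on postcodes, products or diagnoses can have thousands of coefficients, one per level. Giving many levels a common coefficient makes the model easier to read and to store. We consider additive models
\[
\alpha+\sum_{j=1}^q\beta_{j,C_j}
\]
in categorical predictors $C_1,\dots,C_q$ with $p$ levels in total. The size of a model is its number of \emph{clusters}: the number of distinct coefficients of each predictor, summed over the predictors.

Behdin et al.~\cite{BBRM} penalise this number directly, together with the number of nonzero coefficients. Their Theorem~1 holds on every design. It implies that if a model with few clusters predicts well, then their estimator, suitably tuned, also has few clusters and predicts well. The guarantee concerns the global solution of a mixed integer program, whereas large problems are handled by approximate algorithms. It is therefore natural to ask whether some polynomial-time estimator has a similar guarantee, perhaps with many more clusters.

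We answer this question with upper and lower bounds on the error that can be achieved efficiently for a given number of clusters. We first review earlier work and then describe the results.

\subsection{Related Work}

\noindent\textbf{Fusion of categorical levels.} Bondell and Reich~\cite{BR} use a convex all-pairs penalty. The SCOPE estimator~\cite{SST} uses a concave penalty on the gaps between ordered coefficients. For a single predictor, exact algorithms are developed in \cite{SST,BBRM,YJ}. For several predictors, the guarantees in~\cite{SST} concern one particular fixed point of block coordinate descent, and those in~\cite{BBRM} concern the global optimum.

\smallskip\noindent\textbf{Computational lower bounds in regression.} Zhang, Wainwright and Jordan~\cite{ZWJ} prove a prediction gap for efficient estimators that must return a sparse vector. Foster, Karloff and Thaler~\cite{FKT} allow both extra variables and extra error, which makes their question the closest statistical analogue of ours. Lin, Mirrokni and Woodruff~\cite{LMW} study the role of the condition number, and Gupte, Vafa and Vaikuntanathan~\cite{GVV} connect sparse regression to lattice problems. These papers measure model size by the number of nonzero coefficients.

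\smallskip\noindent\textbf{Linear equations with restricted values.} Solving equations $x+y+z=1$ within a fixed finite set, given that a binary solution exists, is a promise constraint satisfaction problem. Such problems are classified by Nakajima and \v Zivn\'y~\cite{NZ}; see also~\cite{BBKO}. Khot and Moshkovitz~\cite{KM} prove hardness of approximately solving homogeneous three-variable equations over the reals.

\subsection{Summary of the Approach and Contributions}

Our benchmark is the best model with coefficients in $\{0,1,\dots,B\}$. The estimator may know $B$ and may use arbitrary real coefficients. Only its number of clusters and its running time are restricted.

\smallskip\noindent\textbf{An exact constant.} Let $B=1$, fix $q\ge3$, and allow an arbitrarily small positive approximation error. If $\mathrm{NP}\ne\mathrm{RP}$, the polynomial-time minimax error with $K$ clusters and ample data is $(1+o(1))q^3/(12K^2)$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}). Here $K$ is large but does not grow with $p$. Without the time restriction, $2q$ clusters give negligible error.

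\smallskip\noindent\textbf{Almost no fusion at high accuracy.} Let $q=3$, and let the model be exactly specified with $B\le p^\varepsilon$. Under a lattice assumption, every efficient estimator has instances on which it uses more than $(1-\varepsilon)p$ clusters or has error at least $p^{-\varepsilon}K^{-2}$, where $K$ is the number of clusters it returns (Theorem~\ref{thm:lattice}).

\smallskip\noindent\textbf{Algorithms.} Uniform binning matches the first bound asymptotically, and the second up to a factor $p^{O(\varepsilon)}$. For $q=2$, minimum cuts remove the gap. Both algorithms use classical tools; our contribution is the lower bounds.

\smallskip\noindent\textbf{Organisation.} Section~\ref{sec:form} sets up the problem, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:alg} gives the algorithms. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

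\subsection{Notation}

The matrix $\bX\in\{0,1\}^{n\times p}$ contains the dummy variables, and $\mathcal I_j\subseteq[p]$ indexes the levels of predictor $j$. Each row has exactly one $1$ in each block $\mathcal I_j$. An \emph{instance} is a pair $(\bX,\bff^*)$ with $\bff^*\in\R^n$. We observe $\by=\bff^*+\bxi$, where $\bxi\sim N(\mathbf 0,\sigma^2\mathbf I_n)$. Define
\[
\Err(\alpha,\bb)=\tfrac1n\|\bff^*-\alpha\one-\bX\bb\|_2^2,\qquad
K(\bb)=\sum_{j=1}^q|\{\beta_k:k\in\mathcal I_j\}|,
\]
and, for an integer $B\ge1$,
\[
\App_B=\min\{\Err(\alpha,\bb):\alpha\in\R,\ \bb\in\{0,\dots,B\}^p\}.
\]
Repeating all rows the same number of times changes none of these quantities. The symbol $\lesssim$ hides a universal constant.

\subsection{Estimators}

The estimator of~\cite{BBRM} minimises $\frac1n\|\by-\alpha\one-\bX\bb\|_2^2+\lambda_0\|\bb\|_0+\lambda K(\bb)$. Let $K_+$ count only the nonzero clusters, and let $\lambda_0$ be a large multiple of $\sigma^2\log(ep)/n$. Their Theorem~1 states that, with high probability,
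\[
\Err(\hat\alpha,\hat\bb)+\lambda K_+(\hat\bb)\lesssim
\inf_{\alpha,\bb}\{\Err(\alpha,\bb)+\lambda_0\|\bb\|_0+\lambda K_+(\bb)\}+\lambda_0 .
\]
If $\App_B\le\zeta$, the choice $\lambda=(\zeta+\lambda_0p)/(qB)$ gives
\begin{equation}\label{eq:bench}
K(\hat\bb)\lesssim qB,\qquad \Err(\hat\alpha,\hat\bb)\lesssim\zeta+\frac{\sigma^2p\log(ep)}n .
\end{equation}

A \emph{polynomial-time estimator} is a randomised polynomial-time algorithm that receives $\bX$, $\by$ and parameters such as $\sigma$ and $B$, and returns a rational pair $(\hat\alpha,\hat\bb)$. Real numbers are read to polynomially many bits. Gaussian and uniform variables can be simulated to this precision with negligible error, which we suppress. The noise level $\sigma>0$ is a fixed rational number.

\section{Lower Bounds}\label{sec:lower}

\subsection{A Fixed Number of Clusters}

A \emph{2-to-1 game} is a bipartite multigraph whose edges $(u,v)$ carry exactly two-to-one maps $\pi:[2R]\to[R]$. A labelling gives each left vertex $u$ a label in $[R]$ and each right vertex $v$ a label in $[2R]$. It satisfies an edge if $\pi$ maps the label of $v$ to that of $u$. The \emph{value} of the game is the largest fraction of edges satisfied by a labelling.

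\begin{fact}[\cite{DKKMS,KMS}; see \cite{KaM} for the removal of weights]\label{fact:games}
For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{fact}

\begin{theorem}\label{thm:sharp}
Fix $q\ge3$ and $\varepsilon\in(0,1)$. There is a $K_0$ such that, for every fixed $K\ge K_0$ and $\zeta>0$, the following cases are NP-hard to distinguish, given $\bX$ and $\bff^*\in[q-1]^n$:
\begin{enumerate}
\item[(i)] $\App_1\le\zeta$;
\item[(ii)] $\displaystyle\Err(\alpha,\bb)\ge(1-\varepsilon)\frac{q^3}{12K^2}$ for all $\alpha\in\R$ and $\bb\in\R^p$ with $K(\bb)\le K$.
\end{enumerate}
\end{theorem}

\begin{remark}
The reduction maps games of value $1$ to instances with $\App_1=0$. The recent preprint~\cite{OAI} announces Fact~\ref{fact:games} with $1$ in place of $1-\delta$. Given that result, Theorem~\ref{thm:sharp} and its corollary also hold with $\zeta=0$. We do not otherwise use it.
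\end{remark}

To state the statistical consequence, let
\[
\mathcal R_q(K,\zeta)=\inf\ \sup\ \E\,\Err(\hat\alpha,\hat\bb).
\]
The infimum is over polynomial-time estimators that always return at most $K$ clusters. The supremum is over instances with $q$ predictors, $\App_1\le\zeta$ and $\sigma^2p/n\le\zeta$.

\begin{corollary}\label{cor:sharp}
Suppose that $\mathrm{NP}\neq\mathrm{RP}$, and fix $q\ge3$.
\begin{enumerate}
\item[(a)] Let $\varepsilon,K,\zeta$ be as in Theorem~\ref{thm:sharp}, and let $\gamma>1$. Every polynomial-time estimator has instances with arbitrarily large $p$, $n\ge p^\gamma$ and $\App_1\le\zeta$ on which, with probability at least $1-\varepsilon$,
\[
K(\hat\bb)>K\quad\text{or}\quad\Err(\hat\alpha,\hat\bb)\ge(1-\varepsilon)\frac{q^3}{12K^2}.
\]
\item[(b)] If $0<\zeta_K=o(K^{-2})$, then $\displaystyle\mathcal R_q(K,\zeta_K)=(1+o(1))\frac{q^3}{12K^2}$ as $K\to\infty$.
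\end{enumerate}
\end{corollary}

Thus, unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator satisfies~\eqref{eq:bench}, whatever constants are allowed there.

The constant comes from the following construction. Join $q$ random points of a circle by consecutive arcs. The arc lengths are uniform and pairwise independent, but their sum is an integer, which we use as the response. Each predictor records which of many marked points lie in its arc. The indicator of any one marked point is then a binary model that fits exactly. The game prevents an efficient algorithm from choosing marked points consistently. We show that a model that singles out no point does essentially no better than rounding each arc length to $K/q$ values, which costs $q/\{12(K/q)^2\}$.

\subsection{A Growing Number of Clusters}

Theorem~\ref{thm:sharp} leaves open whether, say, $\sqrt p$ clusters would suffice for the error in~\eqref{eq:bench}. To address this, we use a standard assumption from lattice cryptography. The shortest independent vectors problem (SIVP) asks for $d$ linearly independent vectors in a given $d$-dimensional lattice whose maximum length is as small as possible.

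\begin{asu}\label{asu:sivp}
For every constant $c$, no randomised polynomial-time algorithm approximates SIVP within a factor $d^c$ in the worst case.
\end{asu}

\begin{theorem}\label{thm:lattice}
Suppose that Assumption~\ref{asu:sivp} holds, and fix $\varepsilon\in(0,1)$ and $\gamma>1$. Every polynomial-time estimator has instances with $q=3$, arbitrarily large $p$, $p^\gamma\le n\le2p^\gamma$, and $\App_B=0$ for some $B\le p^\varepsilon$, on which, with probability at least $1-\varepsilon$,
\[
K(\hat\bb)>(1-\varepsilon)p\qquad\text{or}\qquad
\Err(\hat\alpha,\hat\bb)\ge\frac{p^{-\varepsilon}}{K(\hat\bb)^2}.
\]
\end{theorem}

On these instances, \eqref{eq:bench} gives error $O(\sigma^2p\log(ep)/n)$ with $O(p^\varepsilon)$ clusters. In contrast, on the event in the theorem, an efficient estimator with error at most $p^\varepsilon\sigma^2p/n$ must have
\begin{equation}\label{eq:need}
K(\hat\bb)\ge\min\Big\{(1-\varepsilon)p,\ p^{-\varepsilon}\sqrt{\frac n{\sigma^2p}}\Big\}.
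\end{equation}
The required model size therefore grows like the square root of the number of observations per level. For $\gamma>3+2\varepsilon$, fusion can remove no more than a fraction $\varepsilon$ of the coefficients.

The proof builds a design in which almost every coefficient is a random integer combination of a short vector $x$ of other coefficients. If these combinations gather near few values, a moderate multiple of $x$ is almost integral. Rounding that multiple produces a short lattice vector.

\subsection{Comparison with Existing Results}

The dichotomy in~\cite{NZ}, combined with~\cite{BBKO}, shows that it is NP-hard to solve equations $x+y+z=1$ exactly within a fixed finite set of integers containing $0$ and $1$, given that a binary solution exists. Theorem~\ref{thm:sharp} lets the algorithm choose the set of values and determines the unavoidable squared error. Theorem~\ref{thm:lattice} lets the set be almost as large as the number of unknowns.

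For sparsity, \cite{FKT} rules out an increase in model size by a factor $2^{\log^{1-\delta}p}$, and by some fixed power of $p$ under a form of the projection games conjecture. For clusters, the factor in Theorem~\ref{thm:lattice} is of order $p^{1-\varepsilon}$. We know of no earlier matching bounds on the computational trade-off between the number of clusters and prediction error.

Both theorems concern worst-case designs, which are strongly collinear. They do not rule out efficient fusion on well-conditioned designs, such as those covered by Theorem~4 of~\cite{BBRM}. Our proof gives no explicit value of $K_0$, and we do not know whether Theorem~\ref{thm:lattice} holds with $B=1$.

\section{Algorithms}\label{sec:alg}

\subsection{Uniform Binning}

Let $k=\lfloor K/q\rfloor\ge2$ and $h=B/(k-1)$. First minimise $\|\by-\alpha\one-\bX\bb\|_2^2$ over $\R\times[0,B]^p$, which is a convex quadratic program. Then draw independent uniform offsets $U_1,\dots,U_q\in[0,h)$. Round each coefficient of predictor $j$ to the nearest point of $U_j+h\Z$, breaking ties downwards. Random offsets and the resulting error $h^2/12$ are classical in quantisation~\cite{Sch,GN}.

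\begin{proposition}\label{prop:bin}
On every instance, the binning estimator has at most $K$ clusters and
\[
\E\,\Err(\hat\alpha,\hat\bb)\le\App_B+\frac{\sigma^2p}n+\frac{qB^2}{12(\lfloor K/q\rfloor-1)^2}.
\]
\end{proposition}

In the setting of Theorem~\ref{thm:lattice}, binning reaches error $O(\sigma^2p/n)$ with $O(p^\varepsilon\sqrt{n/(\sigma^2p)})$ clusters, and it never uses more than $p$. Hence~\eqref{eq:need} is tight up to a factor $O(p^{2\varepsilon})$.

\subsection{Two Predictors}

The restriction to $q\ge3$ in the lower bounds is necessary.

\begin{proposition}\label{prop:two}
Least squares over $\R\times\{0,\dots,B\}^p$ has at most $q(B+1)$ clusters and expected error at most $18\App_B+8\sigma^2p/n$. For $q\le2$, it can be computed in time polynomial in the input size and $B$.
\end{proposition}

In particular, $\mathcal R_2(K,\zeta)\le26\zeta$ for all $K\ge4$.

\appendix
\numberwithin{equation}{section}
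\numberwithin{lemma}{section}

\section*{Proofs and Technical Details}

\section{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}}

We follow the long-code framework of \cite{BGS,Has}, with biased product measures as in~\cite{DS}. The coordinate replacement in Lemma~\ref{lem:key} adapts the method of~\cite{MOO}.

\subsection{Preliminaries}

Let $\rho$ be uniform on $(0,1)$. Given $\rho$, let $A\subseteq[R]$ contain each element independently with probability $\rho$. Write $\Omega$ for the probability space of $(\rho,A)$, and put
\[
\psi(\rho)=\sqrt{\rho(1-\rho)},\qquad \chi_i=\frac{\one(i\in A)-\rho}{\psi(\rho)},\qquad
\ell_a(\rho,A)=\sum_ia_i\{\one(i\in A)-\rho\}\quad(a\in\R^R).
\]
Every $e\in L^2(\Omega)$ has an orthogonal expansion $e=\sum_{I\subseteq[R]}e_I(\rho)\prod_{i\in I}\chi_i$. Also $\|\ell_a\|^2=\|a\|_2^2/6$. Let $\Pi_k$ be the orthogonal projection that deletes the terms with $|I|>k$ and averages each remaining $e_I$ over each of $k$ equal subintervals of $(0,1)$.

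\smallskip\noindent\textbf{The arc distribution.} Take $t_1,\dots,t_q,\omega_1,\dots,\omega_R$ independent and uniform on $\R/\Z$, with the indices of $t$ read modulo $q$. Let $J_j$ be the positively oriented arc from $t_j$ to $t_{j+1}$, let $\rho_j$ be its length, and let $A_j=\{i:\omega_i\in J_j\}$. Each $(\rho_j,A_j)$ has the law of $(\rho,A)$. Since $q\ge3$, the lengths are pairwise independent.

The arcs form a closed path, so they cover every point other than their endpoints exactly $w=\sum_j\rho_j\in[q-1]$ times. For $e=(e_1,\dots,e_q)\in L^2(\Omega)^q$, define
\[
\cQ(e)=\E\Big(\sum_je_j(\rho_j,A_j)\Big)^2,\qquad \|e\|^2=\sum_j\|e_j\|^2 .
\]
By the covering property, $\cQ(e)$ is unchanged when we add to $e$ an element of
\[
\cN=\Big\{(c_1+\ell_a,\dots,c_q+\ell_a):a\in\R^R,\ \sum_jc_j=0\Big\}.
\]

\begin{lemma}\label{lem:compact}
The following hold with constants that do not depend on $R$.
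\begin{enumerate}
\item[(a)] There is a $C_q$ such that $\dist(e,\cN)^2\le C_q\cQ(e)$ for all $e$.
\item[(b)] For each $\eta>0$ there is a $k$ such that $\cQ(e)\ge\sum_j\|e_j-\Pi_ke_j\|^2-\eta\|e\|^2$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_{jl}$ be the correlation of $\one(\omega_1\in J_j)$ and $\one(\omega_1\in J_l)$ given $t$. Given $t$, terms with different index sets $I$ are orthogonal. Hence
\[
\cQ(e)=\sum_I\langle e_I,(\Id+T_{|I|})e_I\rangle,\qquad
\langle u,T_du\rangle=\sum_{j\ne l}\E\big[u_j(\rho_j)u_l(\rho_l)r_{jl}^d\big],
\]
where $e_I=(e_{1,I},\dots,e_{q,I})$ and $T_d$ is a self-adjoint operator on $L^2(0,1)^q$.

The pair $(\rho_j,\rho_l)$ is uniform on the square. So $T_d$ is an integral operator with kernels $\E[r_{jl}^d\mid\rho_j,\rho_l]$, and its squared Hilbert--Schmidt norm is at most $\sum_{j\ne l}\E r_{jl}^{2d}$. Distinct arcs have distinct pairs of endpoints, so $|r_{jl}|<1$ almost surely. Therefore $\|T_d\|\to0$, and $T=\bigoplus_{d\ge0}T_d$ is compact. This operator does not depend on $R$, and $\Id+T$ is positive semidefinite.

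(a) By compactness, $\Id+T$ is bounded below on the orthogonal complement of its kernel. It remains to identify the kernel. Put $v_j=u_j(\rho_j)/\psi(\rho_j)^d$. Then $u\in\ker(\Id+T_d)$ if and only if
\begin{equation}\label{eq:ker}
\sum_jv_j\prod_{i=1}^d\{\one(\omega_i\in J_j)-\rho_j\}=0\quad\text{almost surely.}
\end{equation}
For $d=0$, pairwise independence forces the $v_j$ to be constants with sum zero.

Let $d\ge1$. The left side of~\eqref{eq:ker} is piecewise constant in $\omega$. So, for almost every $t$, it vanishes whenever no $\omega_i$ is an endpoint. Its jump as $\omega_1$ crosses $t_{j+1}$ gives
\[
v_j\prod_{i=2}^d\{\one(\omega_i\in J_j)-\rho_j\}=v_{j+1}\prod_{i=2}^d\{\one(\omega_i\in J_{j+1})-\rho_{j+1}\}.
\]
If $d=1$, the independent variables $v_j$ and $v_{j+1}$ coincide, so all $v_j$ equal one constant. If $d\ge2$, take successive jumps in $\omega_2,\dots,\omega_d$ across $t_j$. This point is an endpoint of $J_j$ but not of $J_{j+1}$, so $v_j=0$. These kernels together describe exactly $\cN$.

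(b) View $\Pi=\Pi_k$ as acting on the direct sum. It tends strongly to $\Id$ as $k\to\infty$, so $\|T-\Pi T\Pi\|\le\eta$ for some $k$. Then
\[
\langle u,(\Id+T)u\rangle\ge\|u-\Pi u\|^2+\langle\Pi u,(\Id+T)\Pi u\rangle-\eta\|u\|^2 .
\]
The middle term is nonnegative. Apply this to each $e_I$ and sum over $I$.
\end{proof}

For $\kappa\in\R$, let $\phi_\kappa(\rho)=\rho+\kappa\psi(\rho)$.

\begin{lemma}\label{lem:density}
(a) If $G\sim N(0,s^2)$ is independent of $\rho$, then $\phi_G(\rho)$ has a density bounded by $1$.

(b) For each $\eta>0$ there is a $C$ such that, for all $\kappa,h\in\R$, all intervals $J\subseteq(0,1)$ and all measurable $\Psi:\R\to[0,1]$,
\[
\Big|\int_J\{\Psi(\phi_\kappa(\rho)+h)-\Psi(\phi_\kappa(\rho))\}\,d\rho\Big|\le\eta+C|h| .
\]
\end{lemma}

\begin{proof}
(a) The case $s=0$ is clear, so let $s>0$. Fix $y\in(0,1)$ and $\kappa>0$. The function $\phi_\kappa$ is concave, $\phi_{-\kappa}$ is convex, and both fix $0$ and $1$. Their sublevel sets at height $y$ are therefore $[0,\rho_-]$ and $[0,\rho_+]$, where $\rho_\pm$ are the roots of $(y-\rho)^2=\kappa^2\rho(1-\rho)$. These roots sum to $(2y+\kappa^2)/(1+\kappa^2)$. By the symmetry of $G$,
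\[
\p(\phi_G(\rho)\le y)=\E\frac{y+G^2/2}{1+G^2},
\]
so the density on $(0,1)$ is $\E(1+G^2)^{-1}\le1$. On the whole line, a version of the density is
\[
g(y)=\int_0^1\frac1{\sqrt{2\pi}\,s\psi(\rho)}\exp\Big\{-\frac{(y-\rho)^2}{2s^2\psi(\rho)^2}\Big\}d\rho .
\]
Fatou's lemma gives $g(0),g(1)\le1$. The integrand decreases as $y$ moves away from $[0,1]$, which proves the bound elsewhere.

(b) Let $\theta\in(0,1)$. Where $|\phi_\kappa'|<\theta$, the quantity $\log|\psi'|$ lies in an interval of length $\log\frac{1+\theta}{1-\theta}$. The law of $\log|\psi'(\rho)|$ has no atoms. We can thus choose $\theta$ so that this set has measure at most $\eta$ for every $\kappa$.

Since $\phi_\kappa'$ is monotone, the rest of $J$ consists of at most two intervals. On each, the image of Lebesgue measure under $\phi_\kappa$ has a density that is monotone on its support and at most $1/\theta$. Its total variation is at most $2/\theta$, so a shift by $h$ changes it by at most $2|h|/\theta$ in $L^1$. Take $C=4/\theta$.
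\end{proof}

\begin{lemma}\label{lem:list}
Suppose that $\rho+\ell_a+e$ takes at most $K$ values, where $e\in L^2(\Omega)$ and $\|e\|\le1/2$. Then $\sum_i\min(a_i^2,1)\le C_0K^2$ for a universal constant $C_0$.
\end{lemma}

\begin{proof}
We have $\p(|e|>1)\le1/4$, so $\p(|e|\le1\mid\rho)\ge1/2$ for some $\rho\in[1/4,3/4]$. At this $\rho$, the sum $\sum_{i\in A}a_i$ falls in some interval of length $2$ with probability at least $1/(2K)$. The Kolmogorov--Rogozin inequality~\cite{Rog} bounds that probability by a universal multiple of $\{\sum_i\min(a_i^2,1)\}^{-1/2}$.
\end{proof}

\subsection{Models without a Large Linear Coefficient}

\begin{lemma}\label{lem:key}
Fix $q\ge3$, $\varepsilon\in(0,1)$ and $M\ge1$. For every sufficiently large $K$ there is a $\tau\in(0,1]$ such that the following holds for all $R$. Suppose that
\[
\|a\|_\infty\le\tau,\qquad\|a\|_2\le MK,\qquad\|e\|\le M/K,
\]
and that $\rho+\ell_a+e_j$ takes values in a set $\Lambda_j$, where $\sum_j|\Lambda_j|\le K$. Then $\cQ(e)\ge(1-\varepsilon)q^3/(12K^2)$.
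\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/31$, and take $k$ from Lemma~\ref{lem:compact}(b) with tolerance $\eta/M^2$. Put $Y_j=\rho+\ell_a+\Pi_ke_j$. Then
\begin{equation}\label{eq:Qlow}
\cQ(e)\ge\sum_j\E\,\dist(Y_j,\Lambda_j)^2-\eta/K^2 .
\end{equation}
We will show that
\begin{equation}\label{eq:claim}
\p(\dist(Y_j,\Lambda_j)\le r)\le2r|\Lambda_j|+10\eta\qquad\text{for all }r\ge0 .
\end{equation}
Given this, the sum in~\eqref{eq:Qlow} is at least
\[
\sum_j\int_0^{q/(2K)}2r(1-10\eta-2r|\Lambda_j|)\,dr\ge(1-10\eta)\frac{q^3}{4K^2}-\frac{q^3}{6K^2}=(1-30\eta)\frac{q^3}{12K^2},
\]
and the lemma follows because $q^3>12$.

To prove~\eqref{eq:claim}, fix $j$ and $r$. Constants $C$ below depend only on $\eta,k,M$. By mollification, there is a function $\Psi:\R\to[0,1]$ that equals $1$ within distance $r$ of $\Lambda_j$, vanishes beyond distance $r+\eta/K$, and has $|\Psi'''|\le CK^3$. Thus $\int\Psi\le2r|\Lambda_j|+2\eta$, and it suffices to prove that $\E\Psi(Y_j)\le\int\Psi+8\eta$.

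Divide $(0,1)$ into $m$ equal cells, where $m\ge1/\eta$ is a multiple of $k$. Discard the cells not contained in $[\eta,1-\eta]$, at a cost of at most $4\eta$. On each remaining cell $J$, we have $\Pi_ke_j=H_J(\chi)$ for one multilinear polynomial $H_J$. Its degree is at most $k$, and its squared coefficients sum to at most $kM^2/K^2$. For $\rho\in J$,
\[
Y_j=F_\rho(\chi),\qquad F_\rho(x)=\rho+\psi(\rho)\langle a,x\rangle+H_J(x).
\]

\noindent\textbf{Step 1: freezing the bias.} Let $\chi^{(\rho)}$ be a standardised Bernoulli$(\rho)$ variable. For $\rho,\rho'\in[\eta,1-\eta]$ and smooth $g$,
\begin{equation}\label{eq:swap}
|\E g(\chi^{(\rho)})-\E g(\chi^{(\rho')})|\le C|\rho-\rho'|\,\|g'''\|_\infty .
\end{equation}
Indeed, the first two moments agree, so we may subtract the quadratic Taylor polynomial of $g$ at zero. The remainder and its derivative are at most $C\|g'''\|_\infty$ on the relevant bounded range. The two atoms and their masses are Lipschitz in $\rho$, which gives~\eqref{eq:swap}.

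Let $\chi'$ have independent coordinates distributed as $\chi^{(\rho_J)}$, where $\rho_J$ is the left endpoint of $J$. For fixed $\rho\in J$, replace the coordinates of $\chi$ by those of $\chi'$ one at a time. The polynomial $F_\rho$ is affine in $x_i$, with slope $V_i=\psi(\rho)a_i+\partial_iH_J$. By~\eqref{eq:swap},
\[
|\E\Psi(F_\rho(\chi))-\E\Psi(F_\rho(\chi'))|\le\frac{CK^3}m\sum_i\E|V_i|^3,
\]
where $V_i$ is evaluated at the $i$th hybrid vector.

Multilinear polynomials of degree at most $k$ in independent Bernoulli variables with biases in $[\eta,1-\eta]$ satisfy the hypercontractive inequality $\|\cdot\|_3\le C\|\cdot\|_2$ \cite[Chapter~10]{OD}. Moreover, $\sum_i\|\partial_iH_J\|_2^2\le k^2M^2/K^2$ and $\sum_i|a_i|^3\le\tau M^2K^2$. Hence $\sum_i\E|V_i|^3\le C(K^{-3}+\tau K^2)$, and the replacement costs at most $C/m+C\tau K^5$. We now fix $m$, independently of $K$, so that $C/m\le\eta$.

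\smallskip\noindent\textbf{Step 2: removing $H_J$.} With $G=\langle a,\chi'\rangle$, we have $F_\rho(\chi')=\phi_G(\rho)+H_J(\chi')$. The law of $\chi'$ does not depend on $\rho\in J$. Condition on $\chi'$ and apply Lemma~\ref{lem:density}(b) with tolerance $\eta/m$:
\[
\E\int_J\Psi(F_\rho(\chi'))\,d\rho\le\E\int_J\Psi(\phi_G(\rho))\,d\rho+\frac\eta m+\frac{C'\sqrt kM}K .
\]
Here $C'$ depends only on $\eta/m$. Summed over the cells, the last two terms are at most $2\eta$ once $K$ is large.

\smallskip\noindent\textbf{Step 3: passing to a Gaussian.} Replace the coordinates of $\chi'$ in $G$ by standard Gaussians, one at a time. By Taylor's theorem, this costs at most $CK^3\sum_i|a_i|^3\le C\tau K^5$. Now $G\sim N(0,\|a\|_2^2)$ in every cell, so Lemma~\ref{lem:density}(a) bounds the sum of the integrals by $\int\Psi$.

Choose $\tau$ so that the terms $C\tau K^5$ from Steps 1 and 3 total at most $\eta$. The overall cost is at most $4\eta+\eta+2\eta+\eta=8\eta$, which proves~\eqref{eq:claim}.
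\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\textbf{The design.} Fix a rational $\eta\in(0,\varepsilon/5]$, and take a 2-to-1 game without isolated vertices. Each predictor has one level $(x,A)$ for every vertex $x$ and every subset $A$ of its labels. To generate a row, choose a uniform edge $(u,v)$ with map $\pi$, and then do one of the following.
\begin{enumerate}
\item With probability $1-2\eta$, sample the arc distribution on the labels of $u$. Use the levels $(u,A_1),\dots,(u,A_q)$ and the mean response $w$.
\item With probability $\eta$, do the same at $v$.
\item With probability $\eta$, draw a uniform $\rho$ and let $r=(1-\rho)/2$. Build $S\subseteq[R]$ and $A,A'\subseteq[2R]$ by treating each $l\in[R]$ independently, as follows. With probability $\rho$, put $l$ in $S$. With probability $r^2$ each, put both preimages of $l$ in $A$, or both in $A'$. With probability $r(1-r)$ for each of the two orders, put one preimage in $A$ and the other in $A'$. Use the levels $(v,A),(v,A'),(u,S),(u,\emptyset),\dots,(u,\emptyset)$ and the mean response $1$.
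\end{enumerate}
In a row of type 3, the sets $A$, $A'$ and $\pi^{-1}(S)$ partition $[2R]$. Given $\rho$, the set $S$ has the product law with bias $\rho$, and each of $A,A'$ has the product law with bias $r$.

An arc row is determined by the cyclic order of the sampled points. The probabilities of type 3 rows are integrals of polynomials with rational coefficients. Thus, given the edge, all probabilities are rational with a common denominator depending only on $q,R,\eta$. By repeating rows, we realise this distribution exactly with a design of polynomial size.

\smallskip\noindent\textbf{Completeness.} Given a labelling, set $\alpha=0$. Give $(x,A)$ the coefficient $1$ if the label of $x$ is in $A$, and $0$ otherwise. All arc rows are fitted exactly, and so are the type 3 rows of satisfied edges. All other residuals are at most $1$ in absolute value. A game of value at least $1-\delta$ therefore gives $\App_1\le\delta$.

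\smallskip\noindent\textbf{Soundness.} Suppose that $K(\bb)\le K$ and $\Err(\alpha,\bb)\le q^3/(12K^2)$. Absorb $\alpha$ into the coefficients of the first predictor. Constants $C$ now depend only on $q$ and $\eta$.

Write $f_j^x(A)$ for the coefficient of $(x,A)$ in predictor $j$. Let $E_x$ be the mean squared residual of the arc rows at $x$, and let $E_{uv}$ be that of the type 3 rows of an edge. Then $E_x=\cQ((f_j^x-\rho)_j)$, and Lemma~\ref{lem:compact}(a) gives
\[
f_j^x=c_j^x+\rho+\ell_{a^x}+e_j^x,\qquad\cQ(e^x)=E_x,\qquad\|e^x\|^2\le C_qE_x .
\]
Call an edge \emph{good} if $E_u+E_v+E_{uv}\le q^3/(12\eta^2K^2)$. By Markov's inequality, at least a fraction $1-\eta$ of the edges are good. On a good edge, $\|e^u\|,\|e^v\|\le C/K$, so Lemma~\ref{lem:list} applies to $a^u$ and $a^v$ when $K$ is large.

Let $(\pi a)_l=\sum_{\pi(i)=l}a_i$. By the partition property and $2r+\rho=1$, the residual of a type 3 row equals
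\[
\text{constant}+\ell_{a^u-\pi a^v}(\rho,S)+e_1^v(r,A)+e_2^v(r,A')+e_3^u(\rho,S).
\]
The variable $r$ has density at most $2$, and the second term is orthogonal to constants. The triangle inequality therefore gives, on good edges,
\begin{equation}\label{eq:cons}
\|a^u-\pi a^v\|_2\le C/K .
\end{equation}

For $\tau\in(0,1]$, define the lists $\cL_x=\{i:|a_i^x|>\tau/4\}$. At the endpoints of good edges, they have size at most $L=16C_0K^2/\tau^2$. Call a good edge \emph{matched} if $\pi(\cL_v)\cap\cL_u\ne\emptyset$. Labels chosen uniformly from the nonempty lists satisfy each matched edge with probability at least $L^{-2}$. So if the game has value at most $\eta L^{-2}$, at least a fraction $1-2\eta$ of the edges are good and unmatched.

Fix such an edge. Let $b$ be the restriction of $a^u$ to the coordinates with $|a_l^u|>\tau$. On these coordinates, $|(\pi a^v)_l|\le\tau/2$, so~\eqref{eq:cons} gives $\|b\|_2\le2C/K$. Put
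\[
a=a^u-b,\qquad e_j=e_j^u+\ell_b .
\]
Then $\|a\|_\infty\le\tau$, $\|a\|_2\le MK$ and $\|e\|\le M/K$, where $M$ depends only on $q$ and $\eta$. Also $\cQ(e)=E_u$, and the functions $\rho+\ell_a+e_j=f_j^u-c_j^u$ take at most $K$ values in total.

Since $M$ depends on neither $K$ nor $\tau$, we may choose $K_0$, and then $\tau=\tau(K)$, from Lemma~\ref{lem:key} with tolerance $\eta$. We obtain $E_u\ge(1-\eta)q^3/(12K^2)$ on every good unmatched edge. Counting only the rows of type 1,
\[
\Err(\alpha,\bb)\ge(1-2\eta)^2(1-\eta)\frac{q^3}{12K^2}\ge(1-\varepsilon)\frac{q^3}{12K^2}.
\]
Fact~\ref{fact:games} with $\delta=\min(\zeta,\eta L^{-2})$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

We repeat rows and add simulated noise, as in~\cite{FKT}. Suppose that (a) fails for some estimator, for all $p\ge p_0$. Apply the reduction to enough disjoint copies of the game that $p\ge p_0$, and repeat the rows until $n\ge p^\gamma$. Simulate $\by$ and run the estimator. Accept if it returns at most $K$ clusters and has error below $(1-\varepsilon)q^3/(12K^2)$. This can be checked because $\bff^*$ is known.

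We never accept in case (ii), and we accept with probability bounded away from zero in case (i). Hence $\mathrm{NP}=\mathrm{RP}$, a contradiction. The lower bound in (b) follows from (a), since $\sigma^2p/n\le\zeta_K$ for large $p$. The upper bound is Proposition~\ref{prop:bin}.\qed

\section{Proof of Theorem~\ref{thm:lattice}}

\subsection{Preliminaries}

We use the worst-case to average-case reduction for the short integer solution problem.

\begin{fact}[\cite{Ajtai,MR,GPV}]\label{fact:sis}
Let $m$ and the prime $Q$ be polynomially bounded in $d$. Suppose that a randomised polynomial-time algorithm, given a uniform $\mathbf A\in\{0,\dots,Q-1\}^{d\times m}$, finds
\begin{equation}\label{eq:sis}
z\in\Z^m\setminus\{0\}\quad\text{with}\quad\mathbf Az\equiv0\pmod Q,\qquad\|z\|_2\le Q/d,
\end{equation}
with probability bounded away from zero for all large $d$. Then Assumption~\ref{asu:sivp} is false.
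\end{fact}

Fix an integer $c\ge\max\{50/\varepsilon,8/(\gamma-1)\}$, and let $d$ be sufficiently large. Let $P\in[d^c,2d^c]$ be a power of two, and let $Q\in[d^{11}P,2d^{11}P]$ be prime. Put
\[
m=\lceil d\log_2Q\rceil+1,\qquad W=d^7,\qquad D=d^8,\qquad\theta=1/(4d^2).
\]
Since $2^m>Q^d$, the pigeonhole principle gives a nonzero $z^*\in\{0,\pm1\}^m$ and an integer vector $w^*$ with $\mathbf Az^*=Qw^*$ and $\|w^*\|_\infty\le m$. After a change of sign, $z^*_{i_0}=1$ for some $i_0$. The reduction tries every $i_0\in[m]$, and we analyse a correct choice.

We first remove the large entries. Binary expansion gives $[\mathbf A\mid-Q\mathbf I_d]=\sum_{l=0}^{\ell-1}2^l\mathbf A_l$, where $\ell=\lfloor\log_2Q\rfloor+1$ and each $\mathbf A_l$ has entries in $\{0,\pm1\}$. Consider the equations
\[
\mathbf A_l\binom zw+c_l-2c_{l+1}=0\quad(0\le l<\ell),\qquad c_0=c_\ell=0 .
\]
Write them as $\mathbf Hx=0$, with $x=(z,w,c_1,\dots,c_{\ell-1})\in\R^N$. They imply $\mathbf Az=Qw$, and the only solution with $z=0$ is $x=0$.

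Conversely, $(z^*,w^*)$ extends to a solution $x^*$ with $c_l=2^{-l}\sum_{l'<l}2^{l'}\mathbf A_{l'}\binom{z^*}{w^*}$. These carries are integers, because the full sum is zero, and their entries are at most $2m$ in absolute value. Thus $N$, the number of rows of $\mathbf H$, the $\ell_1$-norm of each row, and $\|x^*\|_\infty$ are all at most $d^2$.

\subsection{The Design}

Draw $h_1,\dots,h_D,g_1,\dots,g_P\in\Z^N$ with independent $\mathrm{Binomial}(d^5,1/2)$ entries. Each vector has $\ell_1$-norm at most $W$.

Every level will carry a \emph{label} in $\Z^N$. Begin with a level $o_j$ with label $0$ in each of the three predictors. For each $i\in[N]$, add a level to predictor 1 whose label is the unit vector $\mathbf e_i$. An \emph{operation} takes levels of two different predictors, with labels $g$ and $g'$. It creates a level with label $-g-g'$ in the remaining predictor, and a row on these three levels with mean response $0$.

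Five operations with zero levels produce both $\mathbf e_i$ and $-\mathbf e_i$ in every predictor. Any label of $\ell_1$-norm at most $W$ can then be produced in predictor 1, or in predictor 2, by a \emph{chain} of at most $W$ operations. The chain starts from $o_1$ or $o_2$, alternates between the first two predictors, and uses a level $\pm\mathbf e_i$ of predictor 3 at each step.

The \emph{core} consists of the following rows:
\begin{itemize}
\item the row $(o_1,o_2,o_3)$ with mean response $0$, and the operations producing the levels $\pm\mathbf e_i$;
\item the row $(\mathbf e_{i_0},o_2,o_3)$ with mean response $1$;
\item for each row of $\mathbf H$, a chain producing it in predictor 1, and a row joining the resulting level to $o_2,o_3$ with mean response $0$;
\item chains producing $h_1,\dots,h_D$ in predictor 2.
\end{itemize}
The design is the union of $P$ \emph{modules}. Module $b$ contains one copy of every core row, always on the same levels. It also contains a chain producing $g_b$ in predictor 1, and $D$ operations producing \emph{probe} levels $(s,b)$ in predictor 3, with labels $-h_s-g_b$ for $s\in[D]$.

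There are $DP$ probes and $O(WP)$ other levels, so $p=DP(1+O(1/d))$. The number of rows is $n_0=O(d^{15}P)=O(d^7p)$, which is at most $p^\gamma$. We repeat all rows equally often so that $p^\gamma\le n\le2p^\gamma$.

Giving each level with label $g$ the coefficient $\langle g,x^*\rangle$ fits every row exactly. These coefficients are integers in $[-2d^9,2d^9]$. After a shift, which the intercept absorbs, we get $\App_B=0$ for $B=4d^9\le p^\varepsilon$. The design and the mean responses are computed without knowing $x^*$.

Given any $(\alpha,\bb)$, shift the coefficients of each predictor so that $o_1,o_2,o_3$ have coefficient zero, and adjust $\alpha$. This preserves $\Err$ and $K(\bb)$. Let $x_i$ be the coefficient of the original level $\mathbf e_i$ of predictor 1. Let $\beta_{sb}$ be the coefficient of probe $(s,b)$, and put $v_{sb}(x)=-\langle h_s+g_b,x\rangle$.

\begin{lemma}\label{lem:prop}
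With $\Delta=d^{15}\sqrt{\Err(\alpha,\bb)}$, we have
\[
|x_{i_0}-1|\le\Delta,\qquad\|\mathbf Hx\|_\infty\le\Delta,\qquad\frac1{DP}\sum_{s,b}\{\beta_{sb}-v_{sb}(x)\}^2\le\Delta^2 .
\]
\end{lemma}

\begin{proof}
Let $r_b$ be the largest absolute residual in module $b$. Then $|\alpha|\le r_b$. Define the \emph{deviation} of a level with label $g$ as its coefficient minus $\langle g,x\rangle$. In each operation of module $b$, the sum of the three deviations has absolute value at most $2r_b$.

The absolute deviations are therefore at most $10r_b$ for the levels $\pm\mathbf e_i$, at most $12Wr_b$ at the ends of chains, and at most $26Wr_b$ for the probes of the module. The remaining core rows give $|x_{i_0}-1|\le2r_b$ and $\|\mathbf Hx\|_\infty\le14Wr_b$ for every $b$. Finally, $P^{-1}\sum_br_b^2\le n_0\Err/P=O(d^{15})\Err$. All three claims follow, because $W^2d^{15}=o(d^{30})$.
\end{proof}

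\subsection{Separation of the Probes}

Call $x\in\R^N$ \emph{$T$-generic} if no integer $t\in[1,T]$ brings $tx$ within $\ell_\infty$-distance $\theta$ of $\Z^N$. The link between such conditions and anti-concentration is a basic idea of Littlewood--Offord theory; see~\cite{RV}.

Let $G\le P$ be a power of two, and put $T_G=dDG$. Split $[P]$ into consecutive groups of size $G$. Call $(s,b)$ \emph{crowded}, for the given $x$ and $G$, if $|v_{sb}(x)-v_{s'b'}(x)|\le1/(2T_G)$ for some $(s',b')$ of one of two kinds:
\[
b'=b\text{ and }s'<s;\qquad\text{or}\qquad b'<b\text{ in the same group}.
\]
Let $\Gamma$ be the set of points of $[-1,1]^N$ whose coordinates are multiples of $1/(d^{20}P)$.

\begin{lemma}\label{lem:spread}
With probability $1-o(1)$, the following holds for every $G$ and every $T_G$-generic $x\in\Gamma$: at most a fraction $12/d$ of the probes are crowded.
\end{lemma}

\begin{proof}
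Fix $G$ and $x$, write $T=T_G$, and let $g$ have the law of $g_1$. We use the inequality $|\cos\pi u|\le\exp\{-2\dist(u,\Z)^2\}$. For integers $1\le|t|\le T$, it gives
\[
|\E e^{2\pi\mathrm it\langle g,x\rangle}|=\prod_i|\cos(\pi tx_i)|^{d^5}\le e^{-2d^5\theta^2}=e^{-d/8}.
\]
The Fej\'er kernel $\sum_{|t|<T}(1-|t|/T)e^{2\pi\mathrm itu}$ is nonnegative, and it is at least $4T/\pi^2$ for $|u|\le1/(2T)$. Hence, for every $y\in\R$,
\[
\p\Big(|\langle g,x\rangle-y|\le\frac1{2T}\Big)\le\frac{\pi^2}{4T}(1+2Te^{-d/8})\le\frac5T .
\]

Crowding of the first kind depends only on $s$. Given $h_1,\dots,h_{s-1}$, its probability is at most $5D/T\le5/d$. By Azuma's inequality, it affects more than a fraction $6/d$ of the probes with probability at most $e^{-D/(2d^2)}$.

Now condition on all the $h_s$ and on $g_1,\dots,g_{b-1}$. The fraction of probes of module $b$ with crowding of the second kind has conditional mean at most $5DG/T=5/d$. By Azuma's inequality, its average over $b$ exceeds $6/d$ with probability at most $e^{-P/(2d^2)}$.

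Both probabilities are at most $e^{-d^6/2}$. There are only $e^{O(d^2\log d)}$ pairs $(x,G)$, so a union bound completes the proof.
\end{proof}

\subsection{Extracting a Short Vector}

Work on the event of Lemma~\ref{lem:spread}. Suppose that we are given $(\alpha,\bb)$ with
\begin{equation}\label{eq:success}
K:=K(\bb)\le(1-\varepsilon)p,\qquad\Err(\alpha,\bb)<p^{-\varepsilon}K^{-2}.
\end{equation}
Since $p^\varepsilon\ge d^{50}$, we have $\Delta\le d^{-10}/K$. Let $G$ be the smaller of $P$ and the least power of two that is at least $K$. Then $T=T_G$ satisfies $T\le d^9P$ and $\Delta\le2/(dT)$.

By Lemma~\ref{lem:prop}, $\|x\|_\infty\ge1/2$. Round the coordinates of $x/\|x\|_\infty$ to obtain $x'\in\Gamma$. One coordinate of $x'$ equals $\pm1$. The rounding changes each $v_{sb}$, and each coordinate of the product with $\mathbf H$, by at most $2W/(d^{20}P)\le1/(dT)$. Therefore
\begin{equation}\label{eq:rounded}
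\|\mathbf Hx'\|_\infty\le\frac5{dT},\qquad
\frac1{DP}\sum_{s,b}\Big\{\frac{\beta_{sb}}{\|x\|_\infty}-v_{sb}(x')\Big\}^2\le\frac{25}{d^2T^2}.
\end{equation}

We claim that $x'$ is not $T$-generic. Suppose that it is. Within a group, the values $v_{sb}(x')$ of the uncrowded probes are more than $1/(2T)$ apart. The numbers $\beta_{sb}/\|x\|_\infty$ take at most $K$ values. So at most $K$ uncrowded probes per group have a discrepancy of at most $1/(4T)$ in~\eqref{eq:rounded}. The fraction of probes with a larger discrepancy is at least
\[
1-\frac{12}d-\frac K{DG}\ge\frac\varepsilon2 .
\]
Indeed, either $G\ge K$, or $G=P$ and $K/(DP)\le(1-\varepsilon)(1+O(1/d))$. The mean in~\eqref{eq:rounded} is then at least $\varepsilon/(32T^2)$. This is a contradiction for large $d$.

A search over $t=1,\dots,T$ thus finds $t$ and $x''\in\Z^N$ with $\|tx'-x''\|_\infty\le\theta$. We have $1\le\|x''\|_\infty\le T$ and
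\[
\|\mathbf Hx''\|_\infty\le5/d+d^2\theta<1 .
\]
As $\mathbf Hx''$ is integral, it is zero. The first block $z$ of $x''$ is therefore nonzero and satisfies $\mathbf Az\equiv0\pmod Q$. Moreover, $\|z\|_2\le dT\le d^{10}P\le Q/d$, so $z$ solves~\eqref{eq:sis}.

Finally, suppose that Theorem~\ref{thm:lattice} fails for some estimator. Then, for all large $d$, its output on our instance satisfies~\eqref{eq:success} with probability greater than $\varepsilon$. We can build the design, simulate $\by$, run the estimator and extract $z$ in time polynomial in $d$. This solves~\eqref{eq:sis} for every $\mathbf A$ with probability at least $\varepsilon-o(1)$. By Fact~\ref{fact:sis}, that contradicts Assumption~\ref{asu:sivp}.\qed

\section{Other Proofs}

Let $\mathbf P$ be the orthogonal projection onto the column space of $\bX$. This space contains $\one$, and $\E\|\mathbf P\bxi\|_2^2\le\sigma^2p$. Let $\bff$ be a fitted vector that attains $\App_B$.

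\subsection{Proof of Proposition~\ref{prop:bin}}

The box-constrained fit $\tilde\bff$ is the projection of $\by$ onto a closed convex set containing $\bff$. Hence
\[
\|\tilde\bff-\bff^*\|_2^2\le\|\bff-\bff^*\|_2^2+2\langle\bxi,\tilde\bff-\bff\rangle-\|\tilde\bff-\bff\|_2^2\le\|\bff-\bff^*\|_2^2+\|\mathbf P\bxi\|_2^2 .
\]
The rounded coefficients of each predictor lie in $[-h/2,B+h/2)$, which contains exactly $k$ points of its grid. Given $\by$, the $q$ rounding errors in any row are independent and uniform on an interval of length $h$ centred at zero. Rounding therefore adds exactly $qh^2/12$ to the expected error.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

The least squares fit $\hat\bff$ is at least as close to $\mathbf P\by$ as $\bff$ is. So $\|\hat\bff-\bff\|_2\le2\|\bff-\mathbf P\by\|_2$, and
\[
\|\hat\bff-\bff^*\|_2\le3\|\bff-\bff^*\|_2+2\|\mathbf P\bxi\|_2 .
\]
Squaring and taking expectations gives the error bound.

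An optimal intercept has the form $\bar y-t/n$ with $t\in\{0,\dots,qBn\}$, so we may try all these values. Fix one. For $q=1$, the objective separates over the levels. For $q=2$, replace each coefficient $\beta$ of the second predictor by $B-\beta$. The objective becomes a sum of convex quadratics in differences of variables taking values in $\{0,\dots,B\}$. Such a function is minimised exactly by one minimum cut in a graph of polynomial size~\cite{Ish}.\qed

\end{document}
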